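# How Much Overparameterization Does Importance Weighting Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Under a polynomially-tailed loss, importance weights still influence a classifier after it has fit its training data. This influence may or may not be large enough to undo a distribution shift. *How far can importance weights move an interpolating classifier?* We answer this for linear classifiers with an unpenalized intercept and two overlapping Gaussian classes with an arbitrary common covariance. Suppose there are $n$ majority and $m$ minority samples, and $\tau=n/m$ is large. Let $D$ be the effective rank of the covariance after about $2m\log\tau$ of its leading eigenvalues have been flattened.

If $D\gg\tau n$, suitable weights make the polynomially-tailed interpolator imitate any prescribed classifier on the leading eigenspace. If $D\ll\tau n$, every interpolator obtained from any decreasing loss and any weights predicts the majority label on almost every test point. For isotropic clusters we find the exact limiting error of the best weights when the dimension $d$ is of order $\tau n$, and show that one weight per class suffices to approach it. When $n\ll d\ll\tau n$, reweighting and interpolation can each be accurate separately, but together they do no better than chance.

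## 1 Introduction

Gradient descent on an exponentially-tailed loss eventually forgets its importance weights (Byrd and Lipton, 2019; Xu et al., 2021). Wang, Chatterji, Haque and Hashimoto (2022) showed that a polynomial tail prevents this. They also proved that cubed weights correct a label shift between two clusters, when the dimension is at least cubic in the sample size. Interpolation itself needs only as many dimensions as samples. We ask what the weights can achieve in between, and what takes the place of the dimension when the features are not isotropic.

A heuristic calculation suggests a new scale. Take $n$ majority and $m$ minority points with isotropic noise in $\mathbb R^d$, and a classifier $\theta=\sum_i a_iy_ix_i$. To give the classes equal influence, we would like $a_i\approx1/n$ on the majority and $a_i\approx 1/m$ on the minority. A majority point then adds about $d/n$ to its own score, while the noise in the minority samples perturbs that score by about $\sqrt{d/m}$.

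If $d\ll n^2/m=\tau n$, the perturbation wins. Many majority points then need far larger coefficients to be classified correctly. The other points cannot compensate, because a decreasing loss never produces a negative coefficient. So the majority dominates again.

We first prove that this scale governs the problem for every covariance. Above it, reweighting reproduces any affine function on the leading eigenspace, with relative squared error $O(\tau n/D)$. Below it, all choices of loss and weights fail simultaneously, including per-example weights chosen with full knowledge of the data and the distribution. Summable power-law spectra fall below it under severe imbalance, however many features there are.

We then resolve the critical window in the Gaussian version of the cluster model of Wang et al., with an intercept added. We compute the smallest limiting test error over all weights and losses, and find the exact dimension at which interpolation stops being costly. With an unpenalized intercept this dimension is $\psi(s)^2\tau n$. Here $s$ is the signal-to-noise ratio, and $\psi(s)=\mathbb E(\xi-s)_+$ for a standard Gaussian $\xi$.

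## 2 Related Work

The classifier we study was derived by Wang et al. (2022) from the regularization path analysis of Ji et al. (2020). For the tail $1/z$ and a free intercept, it is the hard-margin form of weighted distance weighted discrimination (Qiao et al., 2010). Lai and Muthukumar (2023) connect it to interpolation of rescaled labels. Behnia et al. (2022) and Lai and Muthukumar (2024) bound the worst-group error of cost-sensitive interpolators when $d\gtrsim n^2\log n$. Since $\tau n\le n^2$, these guarantees all lie above our threshold.

The closest results are the exact asymptotics for the margin-rebalanced support vector machine by Kini et al. (2021) and Lyu et al. (2025). The latter describe training scores as rectified versions of Gaussian test scores. Their optimal margin ratio equalizes the class errors only when it is positive, so saturation of this one-parameter family is implicit in their formulas. Our lower bounds hold for all losses and data-dependent weights at once, and are matched by upper bounds for general covariances.

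Several other obstructions are known. Zhai et al. (2023) show that many reweighting schemes share the implicit bias of unweighted training under standard losses. Sagawa et al. (2020) trace minority errors to memorization. Wald et al. (2023) give a model in which interpolation with a margin precludes invariance. In our failure regime, weights do change the classifier, and accurate interpolators can be computed from the data.

Our criterion is modeled on the effective-rank conditions of Bartlett et al. (2020), who compare a tail effective rank with $n$. The proofs use their split of the spectrum, Gordon's (1988) comparison inequality, and standard devices from sparse recovery and sample compression.

## 3 Setting

The training set consists of a majority $\mathcal P$ of $n$ points with label $y_i=1$, and a minority $\mathcal N$ of $m$ points with label $y_i=-1$. Put $\tau=n/m$. The features are
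$$x_i=\mu_1+\Sigma^{1/2}q_i\quad(i\in\mathcal P),\qquad x_i=\mu_2+\Sigma^{1/2}q_i\quad(i\in\mathcal N),$$
where the $q_i\sim\mathsf N(0,I_d)$ are independent. The eigenvalues of $\Sigma$ are $\lambda_1\ge\dots\ge\lambda_d>0$. We always assume $d\ge n+m$, so the $x_i$ are almost surely linearly independent. The test distribution gives each class probability $1/2$.

For $f(x)=\theta\cdot x+b$ with $\theta\ne0$, let $\sigma=\|\Sigma^{1/2}\theta\|$, $u_+=f(\mu_1)/\sigma$ and $u_-=-f(\mu_2)/\sigma$. Then
$$\mathsf{TestError}[f]=\tfrac12\Phi(-u_+)+\tfrac12\Phi(-u_-),\qquad u_++u_-\le\Delta:=\|\Sigma^{-1/2}(\mu_1-\mu_2)\|.\tag{1}$$

Fix an intercept parameter $\gamma\in(0,\infty]$. For $\alpha>0$ and positive weights $w$, the polynomially-tailed classifier is
$$\widehat f_{\alpha,w}=\arg\min\Big\{\sum_i\frac{w_i}{(y_if(x_i))^{\alpha}}\ :\ \|\theta\|^2+\frac{b^2}{\gamma}\le1,\ \ y_if(x_i)>0\text{ for all }i\Big\}.$$
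For finite $\gamma$, this is the limit of gradient descent identified by Wang et al., applied to the inputs $(x,\sqrt\gamma)$. For $\gamma=\infty$ the intercept is unpenalized, as is customary with support vector machines and weight decay.

Call $f$ a *reweighted classifier* if, for some nonzero vector $a\ge0$,
$$\theta=\sum_ia_iy_ix_i\qquad\text{and}\qquad\sum_ia_iy_i=b/\gamma.\tag{2}$$
Call it a *reweighted interpolator* if also $y_if(x_i)\ge0$ for all $i$.

**Notation.** We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $(z)_\pm=\max\{\pm z,0\}$. The variable $\xi$ is standard Gaussian, with distribution function $\Phi$. The function $\psi(u)=\mathbb E(u+\xi)_-$ decreases strictly from $\infty$ to $0$. It satisfies $\psi(u)=\psi(-u)-u$, and $\psi(u)\le e^{-u^2/2}$ for $u\ge0$. Bars denote class averages. The constants $c,C$ may change between appearances.

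## 4 Theoretical Results

Section 4.1 relates training procedures to condition (2). Section 4.2 treats general covariances, and Section 4.3 gives exact limits for isotropic clusters.

### 4.1 The Classifiers That Reweighting Can Reach

Let $\widehat L=\sum_iw_i\ell_i(y_if(x_i))$, with weights $w_i\ge0$ and differentiable nonincreasing losses $\ell_i$.

**Proposition 4.1.**

(a) *Let $\gamma<\infty$, and run gradient descent on $\widehat L$ with inputs $(x,\sqrt\gamma)$. The weights and losses may change arbitrarily between steps. Every nonzero iterate of a run from zero, and every limit direction of a diverging run, is a reweighted classifier.*

(b) *Let $\gamma=\infty$. Every stationary point of $\widehat L+c\|\theta\|^2$ with $c>0$, and every limit of positive multiples of such points, is a reweighted classifier provided $\theta\ne0$.*

(c) *Up to positive scaling, $\widehat f_{\alpha,w}$ is the unique reweighted classifier whose margins $z_i=y_if(x_i)$ are positive and satisfy $a_iz_i^{\alpha+1}\propto w_i$.*

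Appendix A contains the proof. Parts (a) and (b) cover minibatches, resampling, adversarial group weights, and additive or multiplicative logit adjustments during training. By part (c), any single polynomial tail reaches every reweighted interpolator with positive coefficients and margins: take $w_i=a_iz_i^{\alpha+1}$.

### 4.2 Generalization Analysis for Arbitrary Covariances

Flatten the spectrum at its $k$th eigenvalue and define
$$T_k=\sum_j\min\{\lambda_j,\lambda_k\},\qquad F_k^2=\sum_j\min\{\lambda_j,\lambda_k\}^2,\qquad D_k=T_k^2/F_k^2.$$
For $\Sigma=I$, every $D_k$ equals $d$. Fix $\delta\in(0,1)$ and set
$$k_-=\lfloor(2-\delta)m\log\tau\rfloor,\qquad k_+=\lceil(2+\delta)m\log\tau\rceil.$$

#### 4.2.1 Upper Bound for the Polynomially-Tailed Classifier

Let $\mathcal V$ be the span of the eigenvectors with $\lambda_j\ge T_{k_-}/n$. Informally, these are the directions strong enough for an interpolator to learn from $n$ samples.

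**Theorem 4.2.** *For every $\delta$ and $\Delta_0$ there are constants $c,C>0$ with the following property. Suppose $\gamma=\infty$, $\Delta\le\Delta_0$, $\tau\ge C$ and $D_{k_-}\ge C\tau n$. With probability at least $1-\tau^{-cm}$, for every $\alpha>0$ and every nonzero $g(x)=v\cdot x+b$ with $v\in\mathcal V$, there are positive weights $w$ such that a positive multiple $f$ of $\widehat f_{\alpha,w}$ satisfies*
$$\mathbb E_{\mathsf{test}}\,(f(x)-g(x))^2\le C\,\frac{\tau n}{D_{k_-}}\;\mathbb E_{\mathsf{test}}\,g(x)^2.$$

The proof is in Appendix B. It constructs per-example weights that depend on $g$. The statement is uniform in $g$, so $g$ may itself be estimated from the data.

Suppose $D_{k_-}\gg\tau n$. If the Bayes direction lies in $\mathcal V$, some weights give asymptotically Bayes-optimal error. The choice $g\equiv-1$ is always allowed. It gives an interpolator that predicts the *minority* label on almost every test point.

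#### 4.2.2 Lower Bound for Every Reweighted Interpolator

**Theorem 4.3.** *For every $\delta$ there are constants $c,C>0$ with the following property. Suppose $\gamma=\infty$ and $\tau\ge C$. With probability at least $1-\tau^{-cm}$, every reweighted interpolator satisfies*
$$\psi(u_+)\le\beta:=C\left(\sqrt{\frac{D_{k_+}}{\tau n}}+\frac{\sqrt{\log\tau}}{\tau^{1/6}}\right),\qquad\text{and hence}\qquad\mathsf{TestError}[f]\ge\tfrac12\Phi\big(\psi^{-1}(\beta)-\Delta\big).$$
*The same holds for finite $\gamma\ge C\sqrt{\log\tau}\,(\|\mu_1\|+\sqrt{\lambda_1})\max_i\|x_i\|$.*

The proof is in Appendix C. If $\tau\to\infty$, $D_{k_+}\ll\tau n$ and $\Delta$ is bounded, then the majority error tends to $0$ and the minority error tends to $1$, whatever the weights.

The theorem also matches the rate in Theorem 4.2. Minimizing $(\sigma u_++1)^2+\sigma^2$ over $\sigma>0$, and using $(u_+)_-\le\psi(u_+)$, gives
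$$\mathbb E_{\mathsf{test}}(f+1)^2\ge\frac1{2(1+\beta^2)}\ge c\min\Big\{1,\frac{\tau n}{D_{k_+}}\Big\}.$$

Three spectra illustrate the criterion.

- **Power laws.** If $\lambda_j=j^{-p}$ with $p>1$, then $D_k\le(\frac p{p-1})^2k$. Thus $D_{k_+}/(\tau n)=O(\log\tau/\tau^2)$, and reweighting fails as $\tau\to\infty$ in every dimension.
- **A benign spectrum.** Take $\lambda_j=1/(j\log^2(j+1))$, an example of Bartlett et al., with $d\ge n^2$. Then $D_{k_\pm}\asymp k_\pm\log^2k_\pm$, and the transition occurs already at $\tau\asymp\log n\sqrt{\log\log n}$.
- **Spikes.** Take $k_0$ equal, sufficiently large eigenvalues above an identity tail with $d\gg\tau n$. Theorem 4.2 applies if $k_0<k_-$, and Theorem 4.3 gives failure if $k_+\le k_0\le n$. So the constant $2$ in the index is sharp.

### 4.3 The Critical Window for Isotropic Clusters

#### 4.3.1 Setting for the Critical Window

Following Wang et al., let $\Sigma=I$, $\mu_1\cdot\mu_2=0$ and $\|\mu_1\|=\|\mu_2\|=\|\mu\|$. Consider a sequence of problems with $\tau\to\infty$, in which
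$$s=\|\mu\|^2\sqrt{m/d}\in(0,\infty)\qquad\text{and}\qquad\rho=\frac{\gamma}{\gamma+\|\mu\|^2}\in(0,1]$$
are fixed. Here $\rho$ is the cosine between the centers once the constant feature is appended, and $\rho=1$ means $\gamma=\infty$. Assume that $\kappa_n:=\sqrt{\tau n/d}\to\kappa\in(0,\infty]$. Define
$$J(u)=\rho+(1-\rho)u/s,\qquad\mathcal E(u)=\tfrac12\Phi(-u)+\tfrac12\Phi\big(\rho u-(1+\rho)s\big).$$
In the proofs, $J(u)$ is the ratio of majority to minority coefficient mass that gives $u_+=u$, and $\mathcal E(u)$ is the resulting error. Note that $\mathcal E(\infty)=1/2$.

The derivative $\mathcal E'(u)$ has the sign of
$$Q(u)=(1+\rho)(u-s)\big((1-\rho)u+(1+\rho)s\big)-2\log(1/\rho),$$
and $Q'=2(1+\rho)sJ$. Let $u^*\ge s$ be the unique zero of $Q$ on the interval $\{J>0\}$. On this interval, $\mathcal E$ decreases until $u^*$ and increases afterwards.

Finally, let $u_\kappa$ be the unique solution of $\kappa\psi(u)=J(u)$, with $u_\infty=\infty$.

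#### 4.3.2 Upper Bound with One Weight per Class

For $\omega>0$, let $\pi_\omega(z)$ be the unique $p>(z)_-$ with $p(p+z)^{\alpha+1}=\omega$.

**Theorem 4.4.** *Let $\kappa<\infty$, and fix $\alpha,\omega>0$. Give weight $1$ to the majority and $\tau^{\alpha+2}/\omega$ to the minority. Then $\mathsf{TestError}[\widehat f_{\alpha,w}]\to\mathcal E(u(\omega))$ in probability, where $u(\omega)$ is the unique solution of*
$$\mathbb E\,\pi_\omega\big(\kappa(u+\xi)\big)=J(u).$$
*As $\omega$ ranges over $(0,\infty)$, the solution ranges over $(u_\kappa,\infty)$.*

Appendix D gives the proof.

#### 4.3.3 Matching Lower Bound

**Theorem 4.5.** *For every $\kappa\in(0,\infty]$, the infimum of the test error over all reweighted interpolators is at least $\mathcal E(\max\{u_\kappa,u^*\})-o_P(1)$.*

Appendix E gives the proof. For finite $\kappa$, Theorems 4.4 and 4.5 show that this infimum converges to $\mathcal E(\max\{u_\kappa,u^*\})$. In the limit, no loss or weighting scheme improves on a polynomial tail with tuned class weights. The limit equals $\mathcal E(u^*)$ exactly when
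$$\lim\frac d{\tau n}\ \ge\ \left(\frac{\psi(u^*)}{J(u^*)}\right)^2.$$
For $\rho=1$ we have $u^*=s$ and $\mathcal E(u^*)=\Phi(-s)$, and the threshold is $d=\psi(s)^2\tau n$.

Above the threshold, the cubed weights of Wang et al. have the optimal order for $\alpha=1$. Their best prefactor diverges as the threshold is approached. The model without an intercept corresponds to the excluded value $\rho=0$, where $\mathcal E$ is decreasing and a large $u_+$ does no harm.

The failure disappears if either requirement is dropped.

**Proposition 4.6.** *If $d/n\to\infty$, then limiting error $\mathcal E(u^*)$ is attained both by a reweighted classifier and by an interpolating linear classifier. Both are computed from the training data, given $s$, $\rho$ and $\gamma$.*

This is proved in Appendix F. The value $\mathcal E(u^*)\le\Phi(-s)$ can be arbitrarily small. Yet for $n\ll d\ll\tau n$, every classifier with both properties has error at least $1/2-o_P(1)$.

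## 5 Conclusion

A polynomial tail lets importance weights act on an interpolating classifier, and the covariance spectrum determines how much they can accomplish. Under severe label shift, they need an effective rank of order $n^2/m$ beyond the first $2m\log\tau$ directions. Below that level one must leave the cone (2), for example by allowing negative coefficients, or give up interpolation.

Our results concern linear models with Gaussian features. They do not cover feature learning or preconditioned optimizers. We also leave open the exact constants in the critical window for anisotropic covariances.

## A Proof of Proposition 4.1

The pairs $(\theta,b)$ that satisfy (2) for some $a\ge0$ form a linear image of a polyhedral cone, and hence a closed cone. A gradient step adds a nonnegative multiple of $-w_i\ell_i'\ge0$ to each $a_i$. The initial point vanishes when a diverging run is normalized. This proves (a).

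In (b), the stationarity equations are exactly (2) with $a_i=-w_i\ell_i'(z_i)/(2c)$. Closedness covers the limits.

For (c), minimize
$$\tfrac12(\|\theta\|^2+b^2/\gamma)+\tfrac1\alpha\sum_iw_iz_i^{-\alpha}$$
over the nonempty open cone $\{z>0\}$. The objective is strictly convex and blows up at the boundary. It is coercive, since both labels occur and so $|b|\le\|\theta\|\max_i\|x_i\|$. By homogeneity, its minimizer is a positive multiple of $\widehat f_{\alpha,w}$. The first-order conditions are (2) with $a_i=w_iz_i^{-\alpha-1}$. Scaling $f$ multiplies all the products $a_iz_i^{\alpha+1}$ by a common factor. ∎

## B Proof of Theorem 4.2

From now on, take $\Sigma$ diagonal. Let $G$ be the $d\times(n+m)$ standard Gaussian matrix with columns $y_iq_i$. Let $\zeta\sim\mathsf N(0,I_{n+m})$, $q\sim\mathsf N(0,I_d)$ and $\xi$ be independent of $G$ and of each other. We use the following standard facts for a fixed matrix $M$ (see Vershynin, 2018).

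**(G1)** A $1$-Lipschitz function of a standard Gaussian vector has variance at most $1$. It exceeds its mean by $x$ with probability at most $e^{-x^2/2}$.

**(G2)** (Chevet.) For a bounded set $\mathcal A$,
$$\mathbb E\sup_{a\in\mathcal A}\|MGa\|\le C\|M\|_F\sup_{a\in\mathcal A}\|a\|+C\|M\|\,\mathbb E\sup_{a\in\mathcal A}a\cdot\zeta.$$
Together with (G1), this gives $\|MG\|\le C(\|M\|_F+\sqrt n\|M\|)$ with probability at least $1-e^{-n}$.

**(G3)** (Bernstein's inequality on a net.) If $M\succeq0$, then with probability at least $1-2e^{-n}$,
$$\|G^\top MG-\operatorname{tr}(M)I\|\le C(\sqrt n\|M\|_F+n\|M\|).$$

Put $R=\sqrt{2\log\tau}$. Since $\mathbb E(|\xi|-R)_+^2\le e^{-R^2/2}=1/\tau$, every vector $a$ satisfies
$$|a\cdot\zeta|\le R\|a_{\mathcal P}\|_1+\Xi\|a\|,\qquad\Xi:=\|(|\zeta_{\mathcal P}|-R)_+\|+\|\zeta_{\mathcal N}\|,\qquad\mathbb E\,\Xi\le2\sqrt m.\tag{3}$$

In this appendix, write $k=k_-$, $T=T_k$, $F=F_k$ and
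$$\eta=\sqrt{\tau n/D_k}=\frac{nF}{T\sqrt m}.$$
By assumption, $\eta$ is smaller than a constant of our choice. For large $\tau$ we have $m\le\frac12m\log\tau\le k\le n$.

Because $\gamma=\infty$, we may translate the data so that $\mu_1=0$. Set $\nu=\Sigma^{-1/2}\mu_2$, so that $\|\nu\|=\Delta$, and set $Z=G-\nu\mathbf 1_{\mathcal N}^\top$. Then $\theta=\Sigma^{1/2}Za$.

Let $\Sigma'$ and $\Sigma''$ be $\Sigma$ with its first $k$, respectively $n$, eigenvalues set to zero. Both have Frobenius norm at most $F$. Moreover,
$$\|\Sigma'\|\le\lambda_k\le\frac F{\sqrt k},\qquad\|\Sigma''\|\le\frac F{\sqrt n},\qquad t:=\operatorname{tr}\Sigma''\ge T-\sqrt nF\ge\frac T2.$$
Since $\lambda_k\le\eta T/n<T/n$, the space $\mathcal V$ lies in the first $k$ coordinates.

Let $Ha\in\mathbb R^{k+1}$ consist of the first $k$ coordinates of $Za$, followed by $\sum_ia_iy_i$. Define
$$\|a\|_*=\|\Sigma'Za\|+F\|a\|,\qquad\mathcal C=\{a\ge0:\ \|a\|_\infty\le1/m,\ \|a\|_1\le2\}.$$
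The first lemma shows that the trailing coordinates act on the margins almost like multiplication by $t$.

**Lemma B.1.** *With probability at least $1-\tau^{-cm}$, we have $\|H\|\le C\sqrt n$ and:*

1. *$\|Z^\top\Sigma'Za-ta\|\le C\sqrt n\|a\|_*$ for all $a$;*
2. *$\|a\|_*\le CF\sqrt\tau\|a\|$ for all $a$;*
3. *$\|a\|_*\le CF/\sqrt m$ for all $a\in\mathcal C$.*

**Proof.** By (G2), the first $n$ rows of $G$ have operator norm at most $C\sqrt n$. This gives the bound on $H$.

For part 1, write $Z^\top\Sigma'Za-ta$ as
$$-\mathbf 1_{\mathcal N}\nu^\top\Sigma'Za+G^\top(\Sigma'-\Sigma'')Za+(G^\top\Sigma''G-tI)a-G^\top\Sigma''\nu\,\mathbf 1_{\mathcal N}^\top a.$$
The first two terms have norm at most $C\sqrt n\|\Sigma'Za\|$. The third has norm at most $C\sqrt nF\|a\|$ by (G3). By (G2), $\|G^\top\Sigma''\nu\|\le C\sqrt n\|\Sigma''\nu\|\le CF$, so the fourth has norm at most $C\sqrt mF\|a\|$.

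Next, $\|\Sigma'\nu\mathbf 1_{\mathcal N}^\top\|\le\Delta F$. By (G2), $\|\Sigma'G\|\le CF\sqrt{n/k}\le CF\sqrt\tau$. Part 2 follows.

On $\mathcal C$ we have $\|a\|\le\sqrt{2/m}$. Therefore (G2), (3) and (G1) give, with probability at least $1-\tau^{-m}$,
$$\sup_{a\in\mathcal C}\|\Sigma'Ga\|\le C\big(F/\sqrt m+\lambda_kR\big)\le CF/\sqrt m.$$
This proves part 3. ∎

The next lemma says that nonnegative coefficients can produce any value of $Ha$.

**Lemma B.2.** *With probability at least $1-\tau^{-cm}$, the set $H\mathcal C$ contains the ball of radius $c$ about the origin.*

**Proof.** Let $p_i$ be the first $k$ coordinates of $\Sigma^{-1/2}x_i$. Put
$$R_1=\sqrt{(2-2\delta/3)\log\tau},\qquad R_2=\sqrt{(2-\delta/3)\log\tau}.$$
We have $\mathbb E\|\bar p_{\mathcal N}\|\le\Delta+\sqrt{k/m}$. So for large $\tau$, (G1) gives $\|\bar p_{\mathcal N}\|\le R_1$ with probability at least $1-\tau^{-cm}$.

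Each halfspace $\{p:e\cdot p\ge R_2\}$ with $\|e\|=1$ has Gaussian mass $p_0=\Phi(-R_2)\ge\tau^{-1+\delta/7}$. We apply the relative Vapnik–Chervonenkis inequality (Anthony and Shawe-Taylor, 1993). It shows that the probability that one of these halfspaces contains fewer than $np_0/2$ majority points is at most
$$4\Big(\frac{2\mathrm en}{k+1}\Big)^{k+1}\exp(-np_0/16)\le\exp\big(Cm\log^2\tau-m\tau^{\delta/7}/16\big)\le\tau^{-m}.$$
We may therefore assume that each contains at least $m$ majority points.

Take a unit vector $(v,v_0)\in\mathbb R^{k+1}$, and let $\Lambda=\max_{a\in\mathcal C}(v,v_0)\cdot Ha$. Choose $a$ uniform on $\mathcal N$, or uniform on $m$ majority points with $v\cdot p_i\ge R_2\|v\|$. This gives
$$\Lambda\ge\max\{-R_1\|v\|-v_0,\ R_2\|v\|+v_0\}=\frac{R_2-R_1}2\|v\|+\Big|v_0+\frac{R_1+R_2}2\|v\|\Big|.$$
Hence $\|v\|\le2\Lambda/(R_2-R_1)$ and $|v_0|\le\Lambda+R_2\|v\|\le C\Lambda$. It follows that $\Lambda\ge c$. Since $H\mathcal C$ is compact and convex, the separation theorem finishes the proof. ∎

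**Proof of Theorem 4.2.** We claim that for every vector $r\ge0$ and every $h\in\mathbb R^{k+1}$, there is an $a$ with
$$a\ge r/t,\qquad Ha=h,\qquad\|a\|_*\le C\eta\Big(\frac{T\|h\|}n+\frac{\|r\|}{\sqrt n}\Big).\tag{4}$$
Indeed, Lemma B.2 gives $a'\in C\|h-Hr/t\|\,\mathcal C$ with $Ha'=h-Hr/t$. Take $a=r/t+a'$, and apply parts 2 and 3 of Lemma B.1 together with $\|H\|\le C\sqrt n$.

Normalize $\mathbb E_{\mathsf{test}}g^2=1$, so that $\|\Sigma^{1/2}v\|^2+b^2\le2$. Set
$$h^0=(\Sigma^{-1/2}v,0),\qquad r^0_i=|g(x_i)|+1,$$
viewing $v$ as a vector in $\mathbb R^k$. Since $v\in\mathcal V$, we have $\|h^0\|\le\sqrt2\,n/T$. Since $(y_ig(x_i))_i=H^\top(\Sigma^{1/2}v,b)$, we have $\|r^0\|\le C\sqrt n$.

For $j\ge0$, obtain $a^j$ from $(r^j,h^j)$ by (4), and then set
$$r^{j+1}=|Z^\top\Sigma'Za^j-ta^j|\quad\text{entrywise},\qquad h^{j+1}=0.$$
We have $\|a^0\|_*\le C\eta$. Part 1 of Lemma B.1 gives $\|a^{j+1}\|_*\le C\eta\|a^j\|_*$. For small $\eta$, it follows that $r^j\to0$ and that $a=\sum_ja^j$ converges, with
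$$\|a\|_*\le C\eta,\qquad Ha=h^0,\qquad a_i\ge1/t\ \text{ for all }i.$$

Let $\theta=\Sigma^{1/2}Za$ and $f(x)=\theta\cdot x+b$. The equation $Ha=h^0$ says that $\sum_ia_iy_i=0$, and that $\theta$ agrees with $v$ in its first $k$ coordinates. Hence
$$y_if(x_i)=y_ig(x_i)+(Z^\top\Sigma'Za)_i\ge-|g(x_i)|+\sum_{j\ge0}(r^j_i-r_i^{j+1})=1.$$
By Proposition 4.1(c), $f$ is a positive multiple of some $\widehat f_{\alpha,w}$. Finally, $f(x)-g(x)=(\Sigma'Za)\cdot\Sigma^{-1/2}x$. Its mean square is at most $(1+\Delta^2)\|a\|_*^2\le C\eta^2$. ∎

## C Proof of Theorem 4.3

Put $K=\lceil n\tau^{-1/3}\rceil$ and $\epsilon=\tau^{-1/6}\sqrt{\log\tau}$. We first bound the coefficient mass needed to fit the majority.

**Lemma C.1.** *For large $\tau$, the following holds with probability at least $1-\tau^{-m}$. Let $a\ge0$ be nonzero, let $\theta=\sum_ia_iy_ix_i$, and let $b\in\mathbb R$. If $f(x_i)\ge0$ for all $i\in\mathcal P$, then*
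$$\sigma\psi(u_+)\le(1+C\epsilon)\frac{T_K}n\|a_{\mathcal P}\|_1+C\epsilon\Big(\sigma+\frac{F_K}{\sqrt m}\|a\|_1\Big).$$

**Proof.** For a set $S$ of $K$ sample indices, let $U_S$ be the span of $\Sigma^{1/2}\mu_1$, $\Sigma^{1/2}\mu_2$, the first $K$ coordinate vectors, and $\{\Sigma q_j:j\in S\}$. Its dimension is at most $4K$. Let $n_S=|\mathcal P\setminus S|\ge n-K\ge n/2$.

We claim that, with probability at least $1-e^{-K}$,
$$\mathbb E_q(v_0+v\cdot q)_-\le\frac1{n_S}\sum_{i\in\mathcal P\setminus S}(v_0+v\cdot q_i)_-+C\epsilon\|v\|\qquad\text{for all }S,\ v\in U_S,\ v_0\in\mathbb R.\tag{5}$$
Fix $S$ and condition on $(q_j)_{j\in S}$. Let $Y$ be the supremum of the expectation minus the average, over unit vectors $v\in U_S$ and over $v_0$. We split this supremum into three ranges.

- For $|v_0|\le\sqrt K$, symmetrization and contraction bound the expected supremum by $C\sqrt{K/n}$.
- For $v_0>\sqrt K$, the difference is at most $\psi(\sqrt K)\le\epsilon$.
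- For $v_0<-\sqrt K$, we use $(v_0+z)_-\ge-v_0-z$. The difference is then at most $\psi(\sqrt K)$ plus the norm of the projection of $n_S^{-1}\sum_{i\in\mathcal P\setminus S}q_i$ onto $U_S$. That norm has mean at most $C\sqrt{K/n}$.

Thus $\mathbb EY\le C\epsilon$. The variable $Y$ is $n_S^{-1/2}$-Lipschitz in the remaining $q_i$. There are at most $e^{CK\log\tau}$ sets $S$, and $K\log\tau\le2n\epsilon^2$. So (G1) and a union bound prove (5).

Now let $\Sigma'$ be $\Sigma$ with its first $K$ eigenvalues set to zero. Put $t=\operatorname{tr}\Sigma'\le T_K$ and $W=G^\top\Sigma'G-tI$. We have $\|\Sigma'\|_F\le F_K$ and $\|\Sigma'\|\le F_K/\sqrt K$. By (G2) and (G3), except with probability $3e^{-n}$,
$$\|\Sigma'G\|\le CF_K\sqrt{n/K},\qquad\|W\|\le CnF_K/\sqrt K.$$
The total failure probability is at most $\tau^{-m}$, since $n\ge K\ge m\tau^{2/3}$.

Given $a$, let $S$ index its $K$ largest entries, and let $a'$ be $a$ with those entries set to zero. Then $\|a'\|\le\|a\|_1/\sqrt K$. With $E=\tau^{-1/6}F_K\|a\|_1/\sqrt m$, we obtain
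$$\|\Sigma'Ga'\|\le CE,\qquad\|Wa'\|_1\le CnE.$$

The vector $v=\Sigma^{1/2}\theta-\Sigma'Ga'$ lies in $U_S$. For $i\in\mathcal P$,
$$0\le f(x_i)=f(\mu_1)+v\cdot q_i+ta_i'+(Wa')_i,$$
and so $(f(\mu_1)+v\cdot q_i)_-\le ta_i+|(Wa')_i|$. Applying (5) with $v_0=f(\mu_1)$ yields
$$\sigma\psi(u_+)\le\mathbb E_q(f(\mu_1)+v\cdot q)_-+CE\le\frac{t\|a_{\mathcal P}\|_1}{n-K}+C\epsilon\sigma+CE.$$
This is the stated bound. ∎

We next show that large coefficients create variance at test time. We use Gordon's (1988) inequality: for compact sets $\mathcal A$ of unit vectors and $\mathcal U\subset\mathbb R^d$,
$$\mathbb E\min_{a\in\mathcal A}\max_{v\in\mathcal U}\big[v^\top Ga+\|v\|\xi\big]\ge\mathbb E\min_{a\in\mathcal A}\max_{v\in\mathcal U}\big[v\cdot q+\|v\|\,a\cdot\zeta\big].$$

**Lemma C.2.** *Fix $k\le d$, $L\ge1$ and $x>0$. With probability at least $1-e^{-x^2/2}$, for every $a$ with $\|a_{\mathcal P}\|_1\le L\sqrt m\|a\|$, the vector $\theta=\sum_ia_iy_ix_i$ satisfies*
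$$\sigma\ge F_k\|a\|\left(1-\frac{L\sqrt{2m\log\tau}+2\sqrt m+3+x}{\sqrt k}\right).$$

**Proof.** Let $M_0=\operatorname{diag}(\min\{1,\lambda_k/\lambda_j\})$. Let $\Pi$ project onto the orthogonal complement of $M_0\Sigma^{1/2}\mu_1$ and $M_0\Sigma^{1/2}\mu_2$, and put $M=\Pi M_0\Sigma$. Then
$$\sigma\ge\|\Pi M_0\Sigma^{1/2}\theta\|=\|MGa\|.$$
Also $\|M\|\le\lambda_k$ and $\|M\|_F^2\ge F_k^2-2\lambda_k^2$. The variance bound in (G1) therefore gives $\mathbb E\|Mq\|\ge F_k-2\lambda_k$.

Apply Gordon's inequality with $\mathcal A$ the set of admissible unit vectors, and $\mathcal U$ the image of the unit ball under $M^\top$. By (3),
$$\mathbb E\min_{a\in\mathcal A}\|MGa\|\ge\mathbb E\|Mq\|-\lambda_k\big(1+LR\sqrt m+2\sqrt m\big).$$
The minimum is $\lambda_k$-Lipschitz in $G$, and $\lambda_k\le F_k/\sqrt k$. The lemma follows from (G1). ∎

**Proof of Theorem 4.3.** Take $k=k_+$, $L=1+\delta/10$ and $x=\delta\sqrt k/30$. We have $\sqrt{2/(2+\delta)}\le1-\delta/6$. So for large $\tau$, the factor in parentheses in Lemma C.2 is at least $\delta/60$. The failure probability is at most $\tau^{-cm}$.

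Suppose first that $\|a_{\mathcal P}\|_1\le L\|a_{\mathcal N}\|_1$. By (2), this always holds when $\gamma=\infty$. Since $\|a_{\mathcal N}\|_1\le\sqrt m\|a\|$, Lemma C.2 applies and gives
$$\|a\|_1\le3\sqrt m\|a\|\le C\sqrt m\,\sigma/F_k.$$
For large $\tau$ we have $k\le K$, so $T_K\le T_k$ and $F_K\le F_k$. Lemma C.1 now gives
$$\psi(u_+)\le C\frac{T_k\sqrt m}{nF_k}+C\epsilon=C\sqrt{\frac{D_k}{\tau n}}+C\epsilon.$$

In the other case $\gamma$ is finite, and (2) gives $b\ge c\gamma\|a\|_1$. Both $|\theta\cdot\mu_1|$ and $\sigma$ are at most $\|a\|_1(\|\mu_1\|+\sqrt{\lambda_1})\max_i\|x_i\|$. The assumption on $\gamma$ yields $u_+\ge\sqrt{\log\tau}$, and hence $\psi(u_+)\le\tau^{-1/2}$.

The error bound follows from (1). ∎

## D Proof of Theorem 4.4

In the remaining appendices, write $\sigma_0=\sqrt{d/m}$, $A=\|a_{\mathcal P}\|_1$ and $B=\|a_{\mathcal N}\|_1$. We have $\sigma_0\ge\sqrt\tau$, $\|\mu\|^2=s\sigma_0$ and $d/n=\sigma_0/\kappa_n$. The second equation in (2) becomes
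$$(1-\rho)b=\rho s\sigma_0(A-B).\tag{6}$$

*The limiting equation.* The function $\pi_\omega$ is strictly decreasing and $z+\pi_\omega(z)$ is increasing, so $\pi_\omega$ is $1$-Lipschitz. Also,
$$(z)_-<\pi_\omega(z)\le(z)_-+\omega^{1/(\alpha+2)}.$$
As a function of $u$, the expectation $\mathbb E\pi_\omega(\kappa(u+\xi))$ decreases continuously and strictly from $\infty$ to $0$. So $u(\omega)$ exists and is unique.

As a function of $\omega$, the same expectation increases continuously and strictly from $\kappa\psi(u)$ to $\infty$. A value $u$ is therefore attained exactly when $\kappa\psi(u)<J(u)$, that is, when $u>u_\kappa$.

*A first bound on the coefficients.* Let $X$ have columns $y_ix_i$, and let $\Gamma=X^\top X$. Since $0<\kappa<\infty$, we have $n\|\mu\|^2\asymp d$ and $d/n\to\infty$. In particular $\|G^\top\mu_j\|=O_P(\sqrt d)$. Together with (G3), this gives
$$\Gamma=dI+\|\mu\|^2\big(\mathbf 1_{\mathcal P}\mathbf 1_{\mathcal P}^\top+\mathbf 1_{\mathcal N}\mathbf 1_{\mathcal N}^\top\big)+W,\qquad\|W\|=O_P(\sqrt{nd}).$$
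Thus $\|\Gamma\|=O_P(d)$, and $\Gamma\succeq\frac d2I$ with probability tending to one.

Define
$$(\tilde a_i,\tilde z_i)=\Big(\frac1n,\ \frac dn\,\omega^{1/(\alpha+1)}\Big)\text{ on }\mathcal P,\qquad(\tilde a_i,\tilde z_i)=\Big(\frac1m,\ \frac dm\Big)\text{ on }\mathcal N.$$
Then $\tilde a_i\tilde z_i^{\alpha+1}\propto w_i$. By Proposition 4.1(c), we can scale $\widehat f_{\alpha,w}$ so that $a_iz_i^{\alpha+1}=\tilde a_i\tilde z_i^{\alpha+1}$ for all $i$. Consequently, $e=a-\tilde a$ satisfies $e\cdot(z-\tilde z)\le0$.

We have $z=\Gamma a+by$. Since $y\cdot\tilde a=0$, we also have $b\,y\cdot e=b^2/\gamma\ge0$. Therefore
$$e^\top\Gamma e\le\|e\|\,\|\Gamma\tilde a-\tilde z\|.$$
The decomposition of $\Gamma$ gives $\|\Gamma\tilde a-\tilde z\|=O_P(\sqrt n\,\sigma_0)$, so $\|e\|=O_P(n^{-1/2})$. We conclude that
$$a=\mathbf 1_{\mathcal N}/m+a',\qquad\|a'\|=O_P(n^{-1/2}).$$

It follows that $A=O_P(1)$ and $B=1+o_P(1)$. Also $\theta=-\bar x_{\mathcal N}+Xa'$, where $\|\bar x_{\mathcal N}\|=(1+o_P(1))\sigma_0$ and $\|Xa'\|=O_P(\sqrt{\sigma_0})$. Finally, $\mu_j\cdot Ga=O_P(\sqrt{\sigma_0})$. Hence
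$$\frac\sigma{\sigma_0}=1+o_P(1),\qquad\frac{\theta\cdot\mu_1}{\sigma_0}=sA+o_P(1),\qquad-\frac{\theta\cdot\mu_2}{\sigma_0}=s+o_P(1).\tag{7}$$

*Identifying the limit.* Set $\hat u=sA+b/\sigma_0$. By (6),
$$A=\rho B+(1-\rho)\hat u/s=J(\hat u)+o_P(1).$$
For $i\in\mathcal P$, the variables $\xi_i=-q_i\cdot\bar x_{\mathcal N}/\|\bar x_{\mathcal N}\|$ are independent standard Gaussians, and
$$(W\mathbf 1_{\mathcal N}/m)_i=-x_i\cdot\bar x_{\mathcal N}=\|\bar x_{\mathcal N}\|\xi_i-\mu_1\cdot\bar q_{\mathcal N}.$$
Moreover, $\|Wa'\|=O_P(\sqrt d)=o_P(\sqrt n\,\sigma_0)$. The majority margins therefore satisfy
$$\frac ndz_i=na_i+\kappa_n(\hat u+\xi_i+\varepsilon_i),\qquad\frac1n\sum_{i\in\mathcal P}\varepsilon_i^2=o_P(1).$$

Our scaling says that $na_i\,(nz_i/d)^{\alpha+1}=\omega$. Thus $na_i=\pi_\omega(\kappa_n(\hat u+\xi_i+\varepsilon_i))$. Averaging over $\mathcal P$ and using the Lipschitz property gives
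$$\frac1n\sum_{i\in\mathcal P}\pi_\omega\big(\kappa_n(\hat u+\xi_i)\big)-J(\hat u)=o_P(1).$$
The left side is a decreasing function evaluated at $\hat u$. By the law of large numbers, this function converges pointwise in probability to a strictly decreasing function whose zero is $u(\omega)$. Hence $\hat u\to u(\omega)$ in probability.

Equations (6) and (7) now give $u_+\to u(\omega)$ and $\rho u_++u_-\to(1+\rho)s$. The theorem follows from (1). ∎

## E Proof of Theorem 4.5

All error terms below are uniform over reweighted interpolators. Scale $f$ so that $\|a\|=m^{-1/2}$, which gives $B\le1$. Apply (3) to the standard Gaussian vectors $G^\top\mu_j/\|\mu\|$. Since $\|\mu\|/\sigma_0=O(\tau^{-1/4})$, we obtain
$$\Big|\frac{\theta\cdot\mu_1}{\sigma_0}-sA\Big|+\Big|\frac{\theta\cdot\mu_2}{\sigma_0}+sB\Big|\le(1+A)\,O_P(R\tau^{-1/4}).\tag{8}$$
Let $L=\tau^{1/8}$.

**Case 1 ($A>L$).** By (6), this requires $\rho<1$. Equations (6) and (8) then give $f(\mu_2)\ge c\sigma_0A$ with probability tending to one. Since $\|G\|=O_P(\sqrt d)$,
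$$\sigma\le\|\mu\|(A+1)+O_P(\sigma_0)=o_P(\sigma_0A).$$
Thus $u_-\to-\infty$, and the error is at least $1/2-o_P(1)$. This suffices, because $\mathcal E(\max\{u_\kappa,u^*\})\le1/2$.

**Case 2 ($A\le L$).** Lemma C.2 with $k=d$ and $x=R$ gives $\sigma\ge(1-o_P(1))\sigma_0$. Put $A'=A\sigma_0/\sigma$ and $B'=B\sigma_0/\sigma$, so that $B'\le1+o_P(1)$. By (8),
$$u_+=sA'+b/\sigma+o_P(1),\qquad u_-=sB'-b/\sigma+o_P(1).$$
Eliminating $b$ with (6) yields
$$u_-\le(1+\rho)s-\rho u_++o_P(1),\qquad A'\le J(u_+)+o_P(1).\tag{9}$$
The first inequality shows that the error is at least $\mathcal E(u_+)-o_P(1)$.

Now apply Lemma C.1, with $T_K=d$ and $F_K=\sqrt d$. We have $\epsilon L\to0$, and $1/\kappa_n$ is bounded. The lemma and (9) therefore give
$$\psi(u_+)\le A'/\kappa_n+o_P(1)\le J(u_+)/\kappa_n+o_P(1).$$
The function $\psi-J/\kappa_n$ is decreasing, and it has a positive limit at every fixed $u<u_\kappa$. So, with probability tending to one, every interpolator in this case has $u_+\ge u$. Its error is then at least $\inf_{u'\ge u}\mathcal E(u')-o_P(1)$.

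Let $u\uparrow u_\kappa$. If $\kappa=\infty$, this infimum tends to $1/2$. Otherwise $J(u_\kappa)>0$, and the shape of $\mathcal E$ established in Section 4.3.1 shows that it tends to $\mathcal E(\max\{u_\kappa,u^*\})$. ∎

## F Proof of Proposition 4.6

Let $A=J(u^*)$ and $\theta=A\bar x_{\mathcal P}-\bar x_{\mathcal N}$. Take $b=\gamma(A-1)$ if $\gamma<\infty$. If $\gamma=\infty$, then $A=1$ and we take $b=0$. This is a reweighted classifier with $B=1$. Its direction is Gaussian, with mean $A\mu_1-\mu_2$ and covariance $(A^2/n+1/m)I$, so (7) holds. By (6), $u_+\to u^*$ and the error tends to $\mathcal E(u^*)$.

To interpolate, we use the data piling projection of Ahn and Marron (2010). Let $\Pi$ project onto the orthogonal complement of all within-class differences $x_i-x_j$, and set $f(x)=\Pi\theta\cdot x+b$. The projection $\Pi$ is uniformly random, has rank $d-n-m+2=(1-o(1))d$, and is independent of the class averages. So for vectors $v,v'$ independent of $\Pi$,
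$$v\cdot\Pi v'=(1-o(1))\,v\cdot v'+O_P\big(\|v\|\|v'\|/\sqrt d\big).$$
Therefore (7) also holds for $\Pi\theta$, and the limiting error is unchanged.

All majority points have the same margin,
$$f(\mu_1)+A\|\Pi\bar q_{\mathcal P}\|^2+\bar q_{\mathcal P}\cdot\Pi(A\mu_1-\bar x_{\mathcal N})\ge(u^*-o_P(1))\sigma_0.$$
Here the last term on the left is $O_P(\sigma_0/\sqrt n)$, by independence. All minority points have the margin
$$-f(\mu_2)+\|\Pi\bar q_{\mathcal N}\|^2-\bar q_{\mathcal N}\cdot\Pi(A\bar x_{\mathcal P}-\mu_2)=(1+o_P(1))\sigma_0^2.$$
Since $u^*\ge s>0$, both margins are positive with probability tending to one. ∎
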